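\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ro}{\rho_{\mathrm{o}}}
\newcommand{\rc}{\rho_{\mathrm{c}}}

\begin{document}

\title{A Separation Theorem for LQG Tracking in Symmetric Convex Tubes under Unknown False Data Injection Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time linear quadratic Gaussian (LQG) tracking when an adversary falsifies one of $q$ given sets of sensors and the tracking error must stay in a symmetric convex tube with high probability. Against an adversary who knows the noise in advance, feasibility is governed by two attack-free conditions. The plant can be kept in the tube with any one set removed, and the Kalman prediction error with any two sets removed stays in the viability kernel of the tube. These conditions are necessary and sufficient up to a dilation of the tube by $7+4\ln q$ and a factor $O(q)$ in the failure probability, for every plant and horizon. For tubes described by slabs and ellipsoids, we obtain a polynomial-time design with polylogarithmic dilation. In the absence of attack, it follows a policy of nearly optimal cost with high probability. Against a causal adversary, the same policy loses a further factor of order $\sqrt{n}$ up to logarithms, where $n$ is the state dimension. Under the exponential time hypothesis, approximating the optimal dilation for a causal adversary within a small power of $n$ is intractable, even with two attack patterns of one sensor each.
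\end{abstract}

\section{Introduction}

A tracking controller for a vehicle or a power system has to keep the state away from hazards and deliver it to a goal. False data injection (FDI) threatens both requirements. An adversary who rewrites measurements acts on the plant through the controller itself, as GPS spoofing experiments have shown \cite{kerns}. The designer may know which groups of sensors could be compromised together, but rarely knows which group has been.

The limits of estimation under such attacks have been studied in depth. Against $s$ attacked sensors, exact reconstruction requires observability after removing any $2s$ sensors \cite{fawzi}, and bounded error requires the corresponding detectability \cite{nakahira}. For Gaussian noise, optimal window-averaged errors are derived in \cite{mishra}, and optimal error exponents for a static state in \cite{ren}. Reconstruction is NP-hard when the attacked set must be found among exponentially many candidates \cite{mao}. In closed loop, \cite{fawzi} shows for noise-free plants that a resilient feedback law with a sufficiently fast decay rate yields a resilient decoder. Safety filters acting on all plausible states of a noise-free plant are given in \cite{tan1,tan2}. The observability condition for runtime assurance in \cite{eryani} is necessary at every noise level, but sufficient only without noise.

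Niu, Li, and Clark \cite{niu} posed the problem of minimizing the attack-free LQG cost subject to worst-case probabilities of safety and reachability under one attack pattern. Li, Niu, and Clark \cite{li} extended it to several patterns. Their policy keeps the input near the LQG input of each pattern, and settles conflicts with Kalman filters that omit two patterns. It assumes that all these reduced systems are observable, and its conditions are only sufficient. When the design fails, one cannot tell whether a different controller would succeed. We are not aware of a characterization of when the specification can be met at a given noise level, or of an efficient design with a guarantee relative to all controllers.

In this paper, we give both for discrete-time plants and specifications in the form of a symmetric convex tube around the reference. We keep the pairwise filters of \cite{li}, but measure their disagreement in the norm whose unit ball is the viability kernel of the tube. This is the set of tracking errors from which the noise-free plant can still complete its task. We consider the causal adversary of \cite{li}, and also an omniscient adversary who knows future noise.

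We make three contributions. First, we prove a separation theorem (Theorem~\ref{thm:sep}). Against an omniscient adversary, the problem splits into attack-free control problems with one pattern removed and Kalman filtering problems with two patterns removed. The losses depend only on the number of patterns. In particular, they do not depend on the dynamics, dimension, horizon, or noise level, and no observability is assumed. The filtering condition plays a role like that of the coupling condition in $H_\infty$ control \cite{dgkf}. Second, for tubes described by slabs and ellipsoids, we give a polynomial-time procedure (Theorem~\ref{thm:poly}). It either proves that no nonlinear or randomized policy meets the specification, or returns a policy that meets a dilated one. The dilation is polylogarithmic for omniscient adversaries, and has a further factor $O(\sqrt n)$ for causal ones. Third, we show that the causal problem is different in kind. Its optimal dilation can be smaller by a factor of order $\sqrt n$, and under the exponential time hypothesis it cannot be approximated efficiently within $n^c$ for some $c>0$ (Theorem~\ref{thm:hard}). Unlike the hardness in \cite{mao}, this holds with only two candidate attack sets.

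Section~\ref{sec:model} defines the model and the problem. Section~\ref{sec:multi} develops the policy and its converse for several patterns, and Section~\ref{sec:single} sharpens the result for one. Section~\ref{sec:case} studies a family of plants that separates the two adversaries. Section~\ref{sec:conclusion} closes with open questions.

\section{System Model and Problem Statement}
\label{sec:model}

This section describes the plant and the two adversaries, and then states the control problem. We write $|\cdot|$ for the Euclidean norm and $\mathbb{B}$ for its unit ball. We set $h_q=\sum_{k=1}^q 1/k\le 1+\ln q$ and $z_\epsilon=\Phi^{-1}(1-\epsilon)$, where $\Phi$ is the standard normal distribution function.

\subsection{System and Adversary Models}

The reference $r_t$ is a trajectory of the noise-free plant, generated by an input $\bar u_t$ from the mean initial state. Let $x_t\in\R^n$ and $u_t\in\R^m$ be the deviations of the state and input from $r_t$ and $\bar u_t$. For $0\le t<T$,
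\begin{subequations}
\label{eq:dyn}
\begin{align}
x_{t+1}&=A_tx_t+B_tu_t+w_t,\\
y_t&=C_tx_t+v_t+a_t .
\end{align}
\end{subequations}
The vectors $x_0,w_t,v_t$ are independent, centered, and Gaussian, with possibly singular covariances. A policy $\mu$ chooses $u_t$ as a Borel function of $y_0,\dots,y_t$ and an independent random seed.

Sensor sets $\cA_1,\dots,\cA_q$, called attack patterns, are given, and we put $\cA_0=\emptyset$. The adversary knows $\mu$, fixes one pattern, and injects a signal $a$ supported on it. A \emph{causal} adversary chooses $a_t$ from the states and sensor noises up to time $t$ and the earlier inputs. An \emph{omniscient} adversary may also use all future noise.

Stack the normalized noises into a standard Gaussian vector $\xi$. Let $\xi^{[t]}$ keep the coordinates that generate $x_0$ and $(w_s,v_s)_{s<t}$, with the others set to zero. The trajectory is $x=F\xi+Gu$, the sum of a free and a forced response. As in \cite{bental}, we use the purified outputs
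\begin{equation}
\eta_t=y_t-C_t(Gu)_t=(H\xi)_t+a_t ,
\end{equation}
where $H$ is a fixed matrix. Since past inputs are known, policies in $y$ and policies in $\eta$ are equivalent. We call a policy affine if it is affine in $\eta$.

\subsection{Problem Formulation}

A \emph{tube} is a product $\cS=\cS_1\times\dots\times\cS_T$ of closed convex sets with $\cS_t=-\cS_t$ and the origin in their interiors. If each $r_t+\cS_t$ avoids the unsafe states and $r_T+\cS_T$ lies in the goal, then $x\in\cS$ gives both safety and reachability. Symmetric bounds on $u_t$ can be included by storing the last input in the state. The problem is
\begin{equation}
\label{eq:problem}
\begin{split}
J^*=\inf_\mu\ & J(\mu)\\
\text{s.t. } & \Pr(x\notin\cS)\le\epsilon\ \text{ under every attack},
\end{split}
\end{equation}
where $J(\mu)$ is the attack-free expectation of
\begin{equation*}
\sum_{t=0}^{T-1}\big[x_{t+1}^\top Q_{t+1}x_{t+1}+(u_t+\bar u_t)^\top R_t(u_t+\bar u_t)\big]
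\end{equation*}
and $Q_t,R_t\succeq0$. This is a sampled-data version of the problem in \cite{li}, with the two chance constraints merged and expressed through a tube. All optimality claims below are relative to that tube.

Let $\ro(\epsilon)$ and $\rc(\epsilon)$ be the infima of the dilations $\rho>0$ for which \eqref{eq:problem} is feasible with tube $\rho\cS$, against omniscient and causal adversaries respectively. Clearly $\rc\le\ro$.

\section{Control Strategy for Multiple-Adversary Scenario}
\label{sec:multi}

Our policy runs one controller per pattern on a virtual copy of the plant. It follows the attack-free controller while that controller remains credible, and afterwards follows the average of the credible ones. We construct and analyze the policy, show that its requirements are necessary, and then compute its components.

\subsection{Control Policy Construction}

We use the backward reachable sets of \cite{bertsekas}.

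\begin{Definition}
The viability kernel $\cK_t$ is the set of states $x_t$ from which some input keeps the noise-free plant in $\cS_s$ for all $t\le s\le T$. Its gauge is denoted $\|\cdot\|_t$.
\end{Definition}

The gauge is the minimum of a seminorm over the future inputs. It is therefore a seminorm with unit ball $\cK_t\subseteq\cS_t$, and
\begin{equation}
\label{eq:viab}
\min_{u}\|A_tx+B_tu\|_{t+1}\le\|x\|_t .
\end{equation}
If every $B_t$ has full row rank, then $\cK_t=\cS_t$.

For $i=0,\dots,q$, let $\mu_i$ be a \emph{base policy} that ignores the sensors in $\cA_i$. We feed it the purified outputs and call its output $u^i$. The virtual trajectory $x^i=F\xi+Gu^i$ is the one that would result from applying $u^i$ throughout.

For $0\le i,j\le q$, let $\hat f^{ij}_t=\hat f^{ji}_t$ be the Kalman prediction of $(F\xi)_t$ computed from the entries of $\eta_0,\dots,\eta_{t-1}$ outside $\cA_i\cup\cA_j$. Let $e^{ij}_t$ be its error when those entries are not attacked, and let $\Sigma^{ij}_t$ be the covariance of $e^{ij}_t$. The error depends on the noise alone, and $e^{0j}_t=e^{jj}_t$. The corresponding prediction of $x^i_t$ is
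\begin{equation}
\hat x^{ij}_t=\hat f^{ij}_t+(Gu^i)_t .
\end{equation}

Algorithm~\ref{alg:policy} gives the policy, with thresholds $\rho,\kappa>0$. An index is discarded when the input it proposes would move one of its predictions too far outside the kernel. The offset caused by changing the weights is stored in $c_t$ and steered as a noise-free plant. Switching while recovery is still possible is the idea of the Simplex architecture \cite{sha}. Averaging over surviving candidates is used for estimation in \cite{nakahira}, and the harmonic sum that it produces is familiar from online algorithms \cite{borodin}.

\begin{algorithm}[h]
\caption{Control policy for $q$ attack patterns.}
\label{alg:policy}
\begin{algorithmic}[1]
\State $\cI_{-1}\gets\{0,\dots,q\}$, $p_{-1}\gets$ unit mass at $0$, $c_0\gets0$
\For{$t=0,\dots,T-1$}
\State Read $y_t$ and compute all $u^i_t$ and $\hat x^{ij}_{t+1}$
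\State $\cI_t\gets\{i\in\cI_{t-1}:\|\hat x^{ij}_{t+1}\|_{t+1}\le\rho+\kappa\ \ \forall j\ne i\}$ \label{line:test}
\If{$0\in\cI_t$ or $\cI_t=\emptyset$}
\State $p_t\gets p_{t-1}$
\Else
\State $p_t\gets$ uniform distribution on $\cI_t$
\EndIf
\State $c_t^+\gets c_t+\sum_i(p^i_{t-1}-p^i_t)(Gu^i)_t$
\State $b_t\gets$ least-norm minimizer of $\|A_tc_t^++B_tb\|_{t+1}$
\State $c_{t+1}\gets A_tc_t^++B_tb_t$
\State Apply $u_t=\sum_ip^i_tu^i_t+b_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Safety and Reachability Guarantees}

We first show that a policy that stays in the tube also stays in the kernel.

\begin{Lemma}
\label{lem:kernel}
If a policy satisfies $\Pr(x\notin\rho\cS)\le\epsilon$ without attack, then $\Pr(\max_t\|x_t\|_t>\rho)\le2\epsilon$ without attack.
\end{Lemma}

\begin{proof}
Let $m_t$ be the conditional probability of $x\notin\rho\cS$ given $\xi^{[t]}$ and the seed. These variables determine $x_t$. By Doob's maximal inequality, $\Pr(\max_tm_t\ge1/2)\le2\epsilon$.

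Suppose $m_t<1/2$. The remaining noise is symmetric, so it has a value $\zeta$ for which both $\zeta$ and $-\zeta$ lead to trajectories in $\rho\cS$. From time $t$ on, the average of these two trajectories solves the noise-free dynamics, starts at $x_t$, and stays in $\rho\cS$. Hence $\|x_t\|_t\le\rho$.
\end{proof}

The next lemma holds for every noise realization and every attack.

\begin{Lemma}
\label{lem:offset}
Under Algorithm~\ref{alg:policy},
\begin{equation}
\label{eq:invariant}
x_t=\textstyle\sum_ip^i_{t-1}x^i_t+c_t .
\end{equation}
For $t\ge1$, both $\|c_t\|_t$ and $\|c_t^+\|_t$ are at most $2h_q(\rho+\kappa)$.
\end{Lemma}

\begin{proof}
Identity \eqref{eq:invariant} holds at $t=0$. If it holds at $t$, then $x_t=\sum_ip^i_tx^i_t+c_t^+$, and applying the dynamics gives it at $t+1$.

We have $c_0^+=0$ and $c_1=0$. For $t\ge1$ and distinct $i,j\in\cI_{t-1}$,
\begin{equation*}
\|(Gu^i)_t-(Gu^j)_t\|_t=\|\hat x^{ij}_t-\hat x^{ji}_t\|_t\le2(\rho+\kappa).
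\end{equation*}
Let $\tau_t$ be the total variation distance between $p_{t-1}$ and $p_t$. If $\tau_t>0$, both are supported on $\cI_{t-1}$. Then $c_t^+-c_t$ is a nonnegative combination of the differences above, with total weight $\tau_t$. By \eqref{eq:viab},
\begin{equation*}
\|c_{t+1}\|_{t+1}\le\|c_t^+\|_t\le\|c_t\|_t+2(\rho+\kappa)\tau_t .
\end{equation*}
Leaving index $0$ contributes $\tau_t=1$. A later reduction from $k$ to $k'\ge1$ indices contributes $1-k'/k\le h_k-h_{k'}$. Thus $\sum_t\tau_t\le1+h_q-h_1=h_q$.
\end{proof}

The policy relies on two conditions, and neither involves an adversary.

\smallskip
\noindent\textbf{Control condition.} For $1\le i\le q$, the base policy $\mu_i$ satisfies, without attack,
\begin{equation}
\label{eq:C1}
\Pr(x^i\notin\rho\cS)\le\epsilon_1 .
\end{equation}
\textbf{Filtering condition.} For $1\le i,j\le q$,
\begin{equation}
\label{eq:C2}
\Pr\big(\max_t\|e^{ij}_t\|_t>\kappa\big)\le\epsilon_2 .
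\end{equation}

\begin{Theorem}
\label{thm:guarantee}
Suppose \eqref{eq:C1} and \eqref{eq:C2} hold. Under any attack, omniscient or causal, Algorithm~\ref{alg:policy} achieves
\begin{equation*}
x\in\big(\rho+2\kappa+2h_q(\rho+\kappa)\big)\cS
\end{equation*}
with probability at least $1-2\epsilon_1-q\epsilon_2$. If $\mu_0$ also satisfies \eqref{eq:C1} and there is no attack, then $u=u^0$ over the whole horizon with at least the same probability.
\end{Theorem}

\begin{proof}
Let the attack be supported on $\cA_k$. Then $x^k$ does not depend on the attack. By Lemma~\ref{lem:kernel} and a union bound, with probability at least $1-2\epsilon_1-q\epsilon_2$ we have $\|x^k_t\|_t\le\rho$ and $\|e^{kj}_t\|_t\le\kappa$ for all $t$ and all $j\ne k$. We work on this event.

Every filter $\hat f^{kj}$ ignores the attacked sensors, so $\hat x^{kj}_t=x^k_t-e^{kj}_t$. Index $k$ therefore passes every test, and $p_{t-1}$ is always supported on $\cI_{t-1}$. For any other $i\in\cI_{t-1}$ we have $x^i_t=\hat x^{ik}_t+e^{ik}_t$, whence $\|x^i_t\|_t\le\rho+2\kappa$. Lemma~\ref{lem:offset} and $\cK_t\subseteq\cS_t$ give the first claim.

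For the second claim, take $k=0$. Index $0$ is never discarded, so $c_t$ and $b_t$ vanish and $u=u^0$.
\end{proof}

\subsection{Necessity of the Two Conditions}

Fix $1\le i,j\le q$. Let $\cN_t$ be the space of noise vectors $\nu$ for which $(H\nu)_s$ vanishes outside $\cA_i\cup\cA_j$ for all $s<t$. Let $\Pi_t$ be the orthogonal projection onto $\cN_t$. These spaces decrease with $t$, and $\cN_t^\perp$ involves only the coordinates of $\xi^{[t]}$. Consequently
\begin{equation}
\label{eq:proj}
\Pi_t\xi^{[t]}=(\Pi_t\xi)^{[t]},\qquad e^{ij}_t=(F\Pi_t\xi^{[t]})_t .
\end{equation}

The following lemma is a closed-loop form of the usual indistinguishability argument \cite{fawzi,ren}. For $\nu\in\cN_t$, let $a(\nu)$ equal $-2H\nu$ on $\cA_i$, and let $a'(\nu)$ equal $2H\nu$ on $\cA_j\setminus\cA_i$. Both are zero elsewhere.

\begin{Lemma}
\label{lem:worlds}
Run a policy twice with the same seed, once with noise $\zeta+\nu$ and attack $a(\nu)$, and once with noise $\zeta-\nu$ and attack $a'(\nu)$. If both trajectories lie in $\cS$, then
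\begin{equation}
\label{eq:recover}
F\nu+Gu\in\cS\ \text{ for some $u$ that vanishes before time $t$}.
\end{equation}
If $\nu=\nu^{[t]}$, then \eqref{eq:recover} implies $(F\nu)_t\in\cK_t$.
\end{Lemma}

\begin{proof}
The two runs have the same purified outputs before time $t$, and hence the same inputs before time $t$. Half the difference of the trajectories lies in $\cS$ by symmetry and convexity, which gives \eqref{eq:recover}. If $\nu=\nu^{[t]}$, the trajectory in \eqref{eq:recover} passes through $(F\nu)_t$ and is noise-free afterwards.
\end{proof}

We begin with what a causal adversary enforces.

\begin{proposition}
\label{prop:causal}
Suppose \eqref{eq:problem} is feasible against causal adversaries, with $\epsilon<1/2$. Then there are base policies satisfying \eqref{eq:C1} with $\rho=1$ and $\epsilon_1=\epsilon$. Moreover, for all $i,j,t$,
\begin{equation}
\label{eq:ellipsoid}
z_\epsilon\,(\Sigma^{ij}_t)^{1/2}\,\mathbb{B}\subseteq\cK_t .
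\end{equation}
\end{proposition}

\begin{proof}
Let $\mu$ be feasible. The adversary can set the outputs in $\cA_i$ to zero. Hence $\mu$ with those outputs replaced by zero is a suitable $\mu_i$.

Next fix $\nu=\nu^{[t]}\in\cN_t$ with $|\nu|<z_\epsilon$. The signals $a(\nu)$ and $a'(\nu)$ are deterministic, so $\mu$ succeeds against each with probability at least $1-\epsilon$. By the Neyman--Pearson lemma, each success probability remains at least $\Phi(z_\epsilon-|\nu|)>1/2$ when the noise is shifted by $\pm\nu$. Thus both runs of Lemma~\ref{lem:worlds} succeed for some $\zeta$ and some seed, and $(F\nu)_t\in\cK_t$. By \eqref{eq:proj}, the closure of the set of these points is the ellipsoid in \eqref{eq:ellipsoid}.
\end{proof}

An omniscient adversary forces the Kalman error itself to remain in the kernel over the whole horizon. A union bound over time would lose a factor $T$. We avoid it by applying a maximal inequality to the part of the noise that has not yet been observed.

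\begin{proposition}
\label{prop:omni}
If \eqref{eq:problem} is feasible against omniscient adversaries, then for all $i,j$,
\begin{align}
\Pr(e^{ij}_t\notin\cK_t)&\le2\epsilon\quad\text{for each }t,\label{eq:fixed}\\
\Pr(e^{ij}_t\notin\cK_t\text{ for some }t)&\le16\epsilon .\label{eq:uniform}
\end{align}
\end{proposition}

\begin{proof}
For \eqref{eq:fixed}, set $\nu=\Pi_t\xi^{[t]}$. By \eqref{eq:proj}, the map $\xi\mapsto\xi-2\nu$ is an orthogonal reflection. Thus $\xi$ and $\xi-2\nu$ are both standard Gaussian, and each determines $\nu$. The two runs of Lemma~\ref{lem:worlds} with $\zeta=\xi-\nu$ are therefore admissible attacks. Both succeed with probability at least $1-2\epsilon$, and in that case $e^{ij}_t\in\cK_t$.

We prove \eqref{eq:uniform} in three steps.

\emph{Step 1.} For $k\in\{i,j\}$, let $\mathcal{B}_k$ be the set of noise vectors for which some signal supported on $\cA_k$ causes failure with probability at least $1/2$ over the seed. It is the projection of a Borel set. By the Jankov--von Neumann theorem \cite{shreve}, such a signal can be selected measurably, and an omniscient adversary can inject it. Hence $\Pr(\xi\in\mathcal{B}_k)\le2\epsilon$. We enlarge $\mathcal{B}_k$ to a Borel set of the same measure.

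\emph{Step 2.} With $\xi'$ an independent copy of $\xi$, define
\begin{equation*}
f^k_t(\xi)=\Pr\big(\Pi_t\xi+(I-\Pi_t)\xi'\in\mathcal{B}_k\mid\xi\big).
\end{equation*}
This is the conditional probability of $\xi\in\mathcal{B}_k$ given $\Pi_t\xi$. Since the spaces $\cN_t$ decrease, it is a martingale in reversed time. Doob's inequality gives $\Pr(\max_tf^k_t(\xi)\ge1/2)\le4\epsilon$.

Outside an event of probability at most $8\epsilon$, we therefore have $f^i_t(\xi)<1/2$ and $f^j_t(-\xi)<1/2$ for all $t$. For such $\xi$ and each $t$, there is a vector $\zeta\in\cN_t^\perp$ with
\begin{equation*}
\zeta+\Pi_t\xi\notin\mathcal{B}_i,\qquad\zeta-\Pi_t\xi\notin\mathcal{B}_j .
\end{equation*}
Each run of Lemma~\ref{lem:worlds} with $\nu=\Pi_t\xi$ then succeeds with probability above $1/2$ over the seed, so some seed works for both. Let $\mathcal{C}$ be the set of $\xi$ such that \eqref{eq:recover} holds with $\nu=\Pi_t\xi$ for every $t$. We have shown that $\Pr(\xi\notin\mathcal{C})\le8\epsilon$.

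\emph{Step 3.} The set $\mathcal{C}$ is the unit ball of a seminorm. The vectors $\xi^{[1]},\dots,\xi^{[T]}=\xi$ are partial sums of independent symmetric vectors. L\'evy's inequality \cite{ledoux} gives
\begin{equation*}
\Pr(\xi^{[t]}\notin\mathcal{C}\text{ for some }t)\le2\Pr(\xi\notin\mathcal{C})\le16\epsilon .
\end{equation*}
If $\xi^{[t]}\in\mathcal{C}$, then \eqref{eq:recover} holds for $\nu=\Pi_t\xi^{[t]}$. By \eqref{eq:proj} and Lemma~\ref{lem:worlds}, $e^{ij}_t\in\cK_t$.
\end{proof}

Let $\Theta(\epsilon)$ be the infimum of the numbers $\rho$ for which \eqref{eq:C1} and \eqref{eq:C2} can be met with $\kappa=\rho$ and $\epsilon_1=\epsilon_2=\epsilon$. It is defined entirely by attack-free problems. Below we use Gaussian concentration \cite{ledoux} in the form
\begin{equation}
\label{eq:conc}
\Pr\Big(|X|>\sqrt{\E|X|^2}+\sqrt{2\lambda\|\mathrm{Cov}\,X\|}\Big)\le e^{-\lambda}
\end{equation}
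for a Gaussian vector $X$ and $\lambda>0$.

\begin{Theorem}[Separation]
\label{thm:sep}
For every plant \eqref{eq:dyn}, tube, collection of $q$ patterns, and $0<\epsilon<1/16$,
\begin{equation}
\label{eq:sep}
\Theta(16\epsilon)\le\ro(\epsilon)\le(3+4h_q)\,\Theta\Big(\frac{\epsilon}{q+2}\Big).
\end{equation}
For causal adversaries, $\rc(\epsilon)\le\ro(\epsilon)$ and
\begin{equation}
\label{eq:sepc}
\ro(3\epsilon)\le(3+4h_q)\,\frac{\sqrt n+\sqrt{2\ln(qT/\epsilon)}}{z_\epsilon}\,\rc(\epsilon).
\end{equation}
Algorithm~\ref{alg:policy} achieves every dilation above either upper bound.
\end{Theorem}

\begin{proof}
Applying Propositions~\ref{prop:causal} and~\ref{prop:omni} to the tube $\rho\cS$, for any $\rho>\ro(\epsilon)$, gives the lower bound in \eqref{eq:sep}. The upper bound is Theorem~\ref{thm:guarantee} with $\kappa=\rho$ and $\epsilon_1=\epsilon_2=\epsilon/(q+2)$.

For \eqref{eq:sepc}, apply Proposition~\ref{prop:causal} to $\rho\cS$ with $\rho>\rc(\epsilon)$. The error $e^{ij}_t$ is distributed as $(\Sigma^{ij}_t)^{1/2}g$ with $g$ standard Gaussian in $\R^n$, and the gauge of this vector is at most $\rho|g|/z_\epsilon$. By \eqref{eq:conc} and a union bound over $t$, condition \eqref{eq:C2} holds with $\epsilon_2=\epsilon/q$ and
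\begin{equation*}
\kappa=\rho\big(\sqrt n+\sqrt{2\ln(qT/\epsilon)}\big)/z_\epsilon .
\end{equation*}
Since $z_\epsilon\le\sqrt{2\ln(1/\epsilon)}$, we have $\kappa\ge\rho$. Theorem~\ref{thm:guarantee} with $\epsilon_1=\epsilon$ completes the proof.
\end{proof}

The fraction in \eqref{eq:sepc} is bounded by an absolute constant once $\ln(1/\epsilon)\ge n+\ln(qT)$. In this high-reliability regime, the separation is dimension-free for causal adversaries as well.

\subsection{Selection of the Base Policies and Thresholds}

We now assume that the tube is given by $N$ inequalities,
\begin{equation}
\label{eq:tube}
\cS=\{x:|D_kx_{t_k}|\le1,\ k=1,\dots,N\}.
\end{equation}
This covers symmetric polyhedra, ellipsoids, and their intersections. The next lemma replaces an arbitrary chance-constrained policy by an affine one. Related near-optimality results for linear estimators appear in \cite{juditsky}.

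\begin{Lemma}
\label{lem:affine}
Let $\epsilon<1/3$ and $\psi=1-\sqrt{3\epsilon}$. Suppose a policy $\mu$ satisfies $\Pr(x\notin\cS)\le\epsilon$ without attack. Then some affine policy that uses the same sensors has cost at most $J(\mu)/\psi$ and satisfies $\E|D_kx_{t_k}|^2\le1/\psi$ for all $k$.
\end{Lemma}

\begin{proof}
Any nonnegative combination of the quantities $|D_kx_{t_k}|^2$ and the realized cost has the form $|Z|^2$, with $Z=f+F'\xi+G'u$. Let $\Omega=\{x\in\cS\}$. We claim that
\begin{equation}
\label{eq:trim}
\E_\mu[1_\Omega|Z|^2]\ge\psi\min_{\text{affine}}\E|Z|^2 .
\end{equation}

Let $V_t$ be the image under $G'$ of the inputs that vanish before time $t$. Let $W_t$ be the orthogonal complement of $V_{t+1}$ in $V_t$. Choose orthonormal bases of $V_0^\perp,W_0,\dots,W_{T-1}$.

For a basis vector $g\in W_t$, the coordinate $g^\top Z$ does not involve inputs after time $t$. Write it as $X_g+Y_g$, where $X_g$ is the error of the conditional mean of $g^\top F'\xi$ given the available outputs up to time $t$. Then $Y_g$ is a function of those outputs and the seed, so $X_g$ is a centered Gaussian independent of $Y_g$. For $g\in V_0^\perp$, put $X_g=g^\top Z$ and $Y_g=0$. In both cases $X_g$ is Gaussian and does not depend on the policy, and $(X_g+Y_g)^2$ stochastically dominates $X_g^2$. Hence
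\begin{align*}
\E[1_\Omega(g^\top Z)^2]&\ge\int_0^\infty\big(\Pr(X_g^2>s)-\epsilon\big)^+ds\\
&\ge\E X_g^2-\sqrt{\epsilon\,\E X_g^4}\ \ge\ \psi\,\E X_g^2 .
\end{align*}
Here the integral is the mean of $X_g^2$ with its top $\epsilon$ fraction removed, and we used Cauchy--Schwarz and $\E X_g^4\le3(\E X_g^2)^2$. The input $u_t$ can shift the $W_t$ component of $Z$ arbitrarily. Choosing $u_0,u_1,\dots$ in turn, an affine policy therefore makes every $Y_g$ zero. Summing over $g$ proves \eqref{eq:trim}.

Consider the set of vectors in $\R^{N+1}$ that dominate the $N$ second moments and the cost of some affine policy. It is convex. It is also closed, because these quantities are the squared norms of the blocks of a vector that ranges over a finite-dimensional affine space. If $(1,\dots,1,J(\mu))/\psi$ lay outside it, a strictly separating functional would give nonnegative weights that contradict \eqref{eq:trim}. When $J(\mu)=\infty$, we omit the last coordinate.
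\end{proof}

Fix $\epsilon\le1/8$. Set $\chi=1$ if \eqref{eq:problem} is posed against omniscient adversaries, and $\chi=\max\{1,2\sqrt n/z_\epsilon\}$ if it is posed against causal ones. The design consists of two families of convex quadratically constrained quadratic programs (QCQPs).

\begin{enumerate}
\item For $0\le i\le q$, let $\mu_i$ minimize $J$ over affine policies that ignore $\cA_i$, subject to $\E|D_kx_{t_k}|^2\le8$ for all $k$.
\item For $1\le i\le j\le q$ and $1\le t\le T$, start the noise-free plant at time $t$ from $e\sim N(0,\Sigma^{ij}_t)$. Find inputs affine in $e$ such that $\E|D_kx_{t_k}|^2\le8\chi^2$ whenever $t_k\ge t$.
\end{enumerate}

For a target failure probability $\delta\in(0,1)$, put $\lambda=\ln(4qNT/\delta)$ and
\begin{equation}
\label{eq:thresholds}
\rho=\sqrt8\,(1+\sqrt{2\lambda}),\quad\kappa=\chi\rho,\quad\alpha=(3+4h_q)\kappa .
\end{equation}

\begin{Theorem}
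\label{thm:poly}
Let the tube have the form \eqref{eq:tube}, and let $\epsilon\le1/8$. If one of the QCQPs is infeasible, then so is \eqref{eq:problem}. Otherwise, Algorithm~\ref{alg:policy} with these base policies and the thresholds \eqref{eq:thresholds} has the following properties.
\begin{enumerate}
\item[(a)] Under every attack, $\Pr(x\notin\alpha\cS)\le\delta$.
\item[(b)] Without attack, it coincides with $\mu_0$ with probability at least $1-\delta$, and $J(\mu_0)\le J^*/(1-\sqrt{3\epsilon})$.
\item[(c)] If $\cS$ is bounded, its cost is at most $J(\mu_0)+\sqrt\delta\,\alpha^2\bar J$, where $\bar J$ is given by \eqref{eq:Jbar} and does not depend on $\delta$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Suppose \eqref{eq:problem} is feasible. For failure probabilities up to $1/4$ we have $1/\psi<8$. Proposition~\ref{prop:causal} and Lemma~\ref{lem:affine} show that the first family is feasible. Applying Lemma~\ref{lem:affine} to each feasible policy of \eqref{eq:problem} gives the bound on $J(\mu_0)$.

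Next, $\Pr(e^{ij}_t\notin\chi\cK_t)\le1/4$. This follows from \eqref{eq:fixed} in the omniscient case, and from \eqref{eq:ellipsoid} and Markov's inequality in the causal case. A policy that observes $e$ can thus keep the noise-free plant in $\chi\cS$ from time $t$ on with probability at least $3/4$. Lemma~\ref{lem:affine}, applied to that plant, shows that the second family is feasible.

Now suppose all the QCQPs are feasible. By \eqref{eq:conc}, each $\mu_i$ satisfies \eqref{eq:C1} with $\epsilon_1=Ne^{-\lambda}$. The gauge $\|e\|_t$ is at most the largest $|D_kx_{t_k}|$ along the affine recovery, so \eqref{eq:C2} holds with $\epsilon_2=NTe^{-\lambda}$. Since $2\epsilon_1+q\epsilon_2\le\delta$, Theorem~\ref{thm:guarantee} gives (a) and the rest of (b).

For (c), put $\cS_0=\{0\}$ and
\begin{equation*}
J_{\rm r}=\sum_{t=0}^{T-1}\max_{\substack{c\in\cS_t\\ c'\in\cS_{t+1}}}\Big(|Q_{t+1}^{1/2}c'|^2+|R_t^{1/2}B_t^\dagger(c'-A_tc)|^2\Big).
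\end{equation*}
The least-norm choice gives $b_t=B_t^\dagger(c_{t+1}-A_tc_t^+)$. By Lemma~\ref{lem:offset} and convexity, the realized cost is at most $2\alpha^2J_{\rm r}$ plus twice the sum of the realized costs of the virtual loops. Without attack, the cost of loop $i$ is a sum of squares of Gaussians, so its second moment is at most $3J(\mu_i)^2$. Cauchy--Schwarz on the event $u\ne u^0$ now gives (c) with
\begin{equation}
\label{eq:Jbar}
\bar J=2J_{\rm r}+4\textstyle\sum_{i=0}^qJ(\mu_i).
\end{equation}
\end{proof}

There are $O(q^2T)$ programs, each of polynomial size, and their constraints have slack when \eqref{eq:problem} is feasible. Online, every gauge evaluation and every choice of $b_t$ is a second-order cone program. Solving these to accuracy $1/T$ changes the dilation by $O(h_q)$. Design and execution therefore take polynomial time in the usual sense of convex programming.

\section{Control Strategy for Single-Adversary Scenario}
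\label{sec:single}

For $q=1$, the setting of \cite{niu}, the pairwise filters are not needed. We modify line~\ref{line:test} of Algorithm~\ref{alg:policy} so that index $1$ is never discarded, and index $0$ is kept as long as
\begin{equation}
\label{eq:single}
\|(Gu^0)_{t+1}-(Gu^1)_{t+1}\|_{t+1}\le2\rho .
\end{equation}
The ball constraint of \cite{li} bounds the instantaneous difference between the two inputs. Condition \eqref{eq:single} bounds its accumulated effect.

\begin{proposition}
\label{prop:single}
Let $q=1$, and let $\mu_0$ and $\mu_1$ satisfy \eqref{eq:C1}. The modified policy achieves $\Pr(x\notin3\rho\cS)\le\epsilon_1$ under every attack. Without attack, it coincides with $\mu_0$ with probability at least $1-4\epsilon_1$.
\end{proposition}

\begin{proof}
Up to the switch, $x_t=x^0_t$ and $\|x_t-x^1_t\|_t\le2\rho$ by \eqref{eq:single}. At the switch, $c_t^+=x^0_t-x^1_t$, and \eqref{eq:viab} preserves the bound afterwards. Since $x^1$ does not depend on the attack, the first claim follows. Without attack, Lemma~\ref{lem:kernel} puts both $x^0_t$ and $x^1_t$ in $\rho\cK_t$ for all $t$ with probability at least $1-4\epsilon_1$. On that event \eqref{eq:single} always holds.
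\end{proof}

Only the first family of QCQPs is needed here. Hence for one pattern, Theorem~\ref{thm:poly} holds with $\alpha=3\rho$ against either adversary, with no dependence on $n$.

\section{Case Study}
\label{sec:case}

This section analyzes a family of time-invariant plants with two patterns. It shows that the dimension factor for causal adversaries cannot be dropped once a second pattern is present.

\subsection{System Model}

Take a matrix $M\in\R^{m\times d}$ and closed symmetric convex neighborhoods $\cP_1,\dots,\cP_L$ of the origin in $\R^m$. Define
\begin{equation*}
\cZ=\cP_1+\dots+\cP_L,\qquad\Gamma=\inf\{\gamma>0:M\mathbb{B}\subseteq\gamma\cZ\}.
\end{equation*}
The state consists of a cyclic shift register with cells $0,\dots,2d$, an integrator $x^{\rm int}_{t+1}=x^{\rm int}_t+u_t$, and a copy of the last input. The last two parts start at zero, and $n=2d+2m+1$. At time $t$, cell $k$ holds $\theta_{t-k}$, with indices taken modulo $2d+1$. Here $\theta=(\theta_0,\dots,\theta_{d-1})$ is standard Gaussian and $\theta_d=\dots=\theta_{2d}=0$. There is no process noise.

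Sensors 1 and 2 read cell $0$. Sensor 3 reads cell $1$ with unit noise variance. Sensor 4 reads cell $d+1$, and further sensors read the integrator and the stored input. Only sensor 3 is noisy. The patterns are $\cA_1=\{1\}$ and $\cA_2=\{2\}$. The plant is observable with both removed, as assumed in \cite{li}. By time $d$, the controller has two reports of $\theta$ and one noisy trusted reading. Sensor 4 reveals $\theta$ exactly during times $d+1,\dots,2d$.

Let $T$ be the least multiple of $2d+1$ that exceeds $2d+L$. The tube leaves $u_0,\dots,u_d$ free and requires $u_{2d+l}\in\cP_l$ for $1\le l\le L$. Each of the other inputs, of which there are at most $3d$, must lie in $\cP_1/(3d)$. The goal is $M\theta-x^{\rm int}_T\in\cP_1$, where $\theta$ is read from the register.

\subsection{Comparison of the Two Adversaries}

\begin{proposition}
\label{prop:gadget}
For this plant and $\epsilon<1/2$,
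\begin{equation}
\label{eq:gadget}
\frac{z_\epsilon}{3\sqrt2}\,\Gamma\le\rc(\epsilon)\le\sqrt{8\ln(1/\epsilon)}\;\Gamma .
\end{equation}
If $M=I$, $L=1$, and $\cP_1=\mathbb{B}$, then $\Gamma=1$, whereas $\ro(\epsilon)\ge\sqrt d/12$ for all $\epsilon\le1/8$.
\end{proposition}

\begin{proof}
The error $e^{12}_{d+1}$ lies in the register, and its content $\tilde\theta$ has law $N(0,I/2)$. If such a state is in $\rho\cK_{d+1}$, then adding the input and goal constraints gives $M\tilde\theta\in\rho(\cZ+2\cP_1)\subseteq3\rho\cZ$. With \eqref{eq:ellipsoid}, this proves the lower bound in \eqref{eq:gadget}.

In the special case, \eqref{eq:fixed} requires $\Pr(|\tilde\theta|>3\rho)\le1/4$. The Paley--Zygmund inequality gives $\Pr(|\tilde\theta|^2>d/16)\ge(7/8)^2/3>1/4$. Hence $\rho\ge\sqrt d/12$.

For the upper bound, let $\hat\theta$ be whichever report is closer to the trusted reading $\theta+v$. One report is $\theta$. Write the other as $\theta+\Delta$. It is selected only if $\Delta^\top v\ge|\Delta|^2/2$. A causal adversary chooses each entry of $\Delta$ before the matching entry of $v$ is drawn, so
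\begin{equation*}
\E\exp\big(\tfrac12\Delta^\top v-\tfrac18|\Delta|^2\big)=1 .
\end{equation*}
When the false report is selected, the exponent is at least $|\Delta|^2/8$. By Markov's inequality, $|\hat\theta-\theta|^2\le8\ln(1/\epsilon)$ with probability at least $1-\epsilon$.

On this event, $M(\theta-\hat\theta)\in\rho\cZ$ for every $\rho$ above the claimed bound. Apply $u_d=M\hat\theta$. Once $\theta$ is known, choose inputs $u_{2d+l}\in\rho\cP_l$ that sum to $M(\theta-\hat\theta)$, and set all other inputs to zero.
\end{proof}

In the special case $n=4d+1$, so the term $\sqrt n/z_\epsilon$ in \eqref{eq:sepc} is necessary up to a constant for $\epsilon\le1/24$.

\subsection{Complexity under a Causal Adversary}

By \eqref{eq:gadget}, a causal adversary turns two conflicting sensors into an arbitrary disturbance from a Euclidean ball. Deciding whether the actuators can absorb every such disturbance is hard.

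\begin{Theorem}
\label{thm:hard}
Assume the exponential time hypothesis. There is a constant $c>0$ such that, for every fixed $K$, no polynomial-time algorithm approximates $\rc(1/8)$ within a factor $n^c(\log\ell)^K$, where $\ell$ is the input length. This holds for time-invariant plants with time-varying polyhedral tubes and two single-sensor patterns, even if the plant is observable with both patterns removed.
\end{Theorem}

\begin{proof}
The reduction is given in the Appendix.
\end{proof}

In contrast, rescaling the tube in Theorem~\ref{thm:poly} approximates $\ro(1/8)$ within $O(h_q\sqrt{\ln(2qNT)})$. Theorem~\ref{thm:hard} concerns computing or certifying the optimal dilation. It does not exclude an efficient policy that is nearly optimal without a certificate.

\section{Conclusion}
\label{sec:conclusion}

We characterized, up to factors that depend only on the number of patterns, when a discrete-time linear Gaussian plant can be kept in a symmetric convex tube against an omniscient FDI adversary. Control must be possible with one pattern removed, and the Kalman error with two patterns removed must stay in the viability kernel. For tubes described by slabs and ellipsoids, convex programming yields a policy that nearly attains this limit. For causal adversaries, the comparison loses a factor of order $\sqrt n$ up to logarithms, and under the exponential time hypothesis some power of $n$ is unavoidable for efficient certification. The best such power remains open. So do asymmetric and nonconvex specifications, since our arguments use both symmetry and convexity.

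\section{Appendix}

\textit{Proof of Theorem~\ref{thm:hard}:}
By \eqref{eq:gadget}, $\Gamma/4\le\rc(1/8)\le5\Gamma$. It therefore suffices to show that $\Gamma$ is hard to approximate.

\emph{Label cover.} An instance is a bipartite graph with edge set $E$, left and right alphabets $\Lambda_0$ and $\Lambda_1$, and a projection constraint on each edge. Such a constraint accepts at most one right label for each left label. The value of the instance is the largest fraction of edges satisfied by a labeling. We discard isolated vertices and use two published results.

Moshkovitz and Raz \cite{mr} reduce 3SAT formulas of size $s$ to instances whose value is $1$ if the formula is satisfiable and at most $\beta$ otherwise. Here $\beta$ may depend on $s$, the graph has size $s^{1+o(1)}\mathrm{poly}(1/\beta)$, $\log|\Lambda_0|\le\mathrm{poly}(1/\beta)$, and $|\Lambda_1|\le\mathrm{poly}(1/\beta)$. The reduction runs in time polynomial in the sizes of the graph and the alphabets. Taking $\beta=s^{-c_0}$ with a small constant $c_0>0$, we have for large $s$
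\begin{equation*}
|E|\le s^{1.1},\qquad\log|\Lambda_0|\le s^{0.1},\qquad|\Lambda_1|\le s^{0.1}.
\end{equation*}
Dinur and Steurer \cite{ds} prove that the $k$-fold product of an instance of value at most $\beta$ has value at most $\hat\beta=(4\beta)^{k/4}$.

We use the product with $k=\lceil s^{0.01}\rceil$. Its edge set is $E^k$ and its right alphabet is $\Lambda=\Lambda_1^k$. Call its right vertex set $V$. Below, $(a,b)$ denotes a uniformly random edge of the product.

\emph{Construction.} Write vectors in $\R^m$, $m=|V||\Lambda|$, as $x=(x_b)_{b\in V}$ with $x_b\in\R^\Lambda$. Let $M^\top x$ list one copy of $x_b$ for each edge at $b$. Then $d=|E|^k|\Lambda|$ and
\begin{equation*}
|M^\top x|^2=|E|^k\,\E|x_b|^2 .
\end{equation*}

A \emph{view} is a set $U\subseteq V$ together with a list of labelings $U\to\Lambda$. Its \emph{atoms} are the indicator vectors in $\R^m$ of the listed labelings, and $|V|$ times each coordinate vector in the blocks outside $U$. Its polyhedron is $\{y:|f^\top y|\le1\text{ for all atoms }f\}$. By linear programming duality, the support function of this polyhedron is
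\begin{equation*}
\sigma(x)=\min\Big\{\textstyle\sum_f|\gamma_f|:x=\sum_f\gamma_ff\Big\},
\end{equation*}
with value $+\infty$ if there is no representation. In particular, $\|x_b\|_{\ell_1}\le\sigma(x)$ for $b\in U$.

We use two families of views. The second borrows the idea of birthday repetition \cite{aim}.
\begin{enumerate}
\item For each edge $(a,b)$ of the product, take the neighbors of $a$. List the labelings that, together with some label of $a$, satisfy all edges at $a$. Call the support function $\sigma_a$.
\item Let $D=\lceil|E|^{2/3}\rceil$. For each choice of $k$ sequences of $D$ edges from $E$, let $U_1,\dots,U_k$ be their sets of right endpoints. Take $U=U_1\times\dots\times U_k$, and list all products of labelings $U_l\to\Lambda_1$. Call the support function $\sigma_U$.
\end{enumerate}
Divide each polyhedron by the number of members of its family, and let $\cP_1,\dots,\cP_L$ be the results. Support functions add under Minkowski sums, so
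\begin{equation}
\label{eq:Gamma}
\Gamma=\sup\{|M^\top x|:\E\sigma_a(x)+\E\sigma_U(x)\le1\}.
\end{equation}
For large $s$, the resulting control problem has $n\le s^{2k}$ and can be written down in time $2^{O(s^{0.8})}$.

\emph{Satisfiable formulas.} Let $x$ be the indicator of the $k$-fold product of a satisfying labeling. Its restriction to each view is listed, and the remaining blocks cost at most $1$ in total. Every support function is thus at most $2$, and
\begin{equation}
\label{eq:yes}
\Gamma\ge|E|^{k/2}/4 .
\end{equation}

\emph{Unsatisfiable formulas.} Let $x$ be feasible in \eqref{eq:Gamma}, and put $g(b)=\|x_b\|_{\ell_1}$. We first show that
\begin{equation}
\label{eq:third}
(\E\,g(b)^3)^{1/3}\le2^k .
\end{equation}
Let $\omega$ be the law of the right endpoint of a random edge in $E$. A nonempty set $W$ of right vertices has $\omega(W)\ge1/|E|$, so
\begin{equation*}
\Pr(U_l\cap W\ne\emptyset)\ge\tfrac12\min\{1,D\omega(W)\}\ge\tfrac12\omega(W)^{1/3}.
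\end{equation*}
For any function $\phi\ge0$, integrating over level sets and using Minkowski's inequality gives
\begin{equation*}
\E\max_{U_l}\phi\ge\tfrac12\int_0^\infty\omega(\phi>r)^{1/3}dr\ge\tfrac12\|\phi\|_{L^3(\omega)} .
\end{equation*}
Apply this to the $k$ coordinates in turn, using that an expected maximum is at least the maximum of the expectations. We obtain $\E\max_Ug\ge2^{-k}(\E\,g^3)^{1/3}$. Since $\max_Ug\le\sigma_U(x)$, inequality \eqref{eq:third} follows.

Next we round $x$ to a random labeling. For each left vertex $a$, take an optimal representation of $x$ in its view. Let $S_a\le\sigma_a(x)$ be the total absolute weight on labeling atoms. Draw one of these atoms with probability proportional to its absolute weight, and give $a$ a matching label. Independently, give each $b$ a label with probability proportional to the absolute entries of $x_b$. Vertices of zero total weight are labeled arbitrarily.

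Each entry of $x_b$ is the sum of the weights of the atoms that assign that label to $b$. Hence edge $(a,b)$ is satisfied with probability at least
\begin{equation*}
R_{ab}=\frac{|x_b|^2}{S_a\,g(b)},
\end{equation*}
which we read as zero if $x_b=0$. It follows that $\E R_{ab}\le\hat\beta$. Since $|x_b|\le g(b)$,
\begin{equation*}
|x_b|^2\le R_{ab}^{1/5}S_a^{1/5}g(b)^{9/5}.
\end{equation*}
H\"older's inequality with exponents $5$, $5$, and $5/3$, together with $\E S_a\le1$ and \eqref{eq:third}, gives $\E|x_b|^2\le4^k\hat\beta^{1/5}$. Therefore
\begin{equation}
\label{eq:no}
\Gamma\le|E|^{k/2}\,2^k\,(4s^{-c_0})^{k/40}.
\end{equation}

\emph{The gap.} By \eqref{eq:yes} and \eqref{eq:no}, the bounds on $\rc(1/8)$ in the two cases differ by a factor of at least $s^{c_0k/50}$ for large $s$. With $c=c_0/200$, the factor $n^c(\log\ell)^K$ is at most $s^{c_0k/100+K}$, which is eventually smaller. A polynomial-time approximation algorithm would thus decide 3SAT formulas of size $s$ in time $2^{O(s^{0.8})}$. By the sparsification lemma \cite{ipz}, this contradicts the exponential time hypothesis. \hfill$\square$

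\end{document}
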